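# Model predictive control is PSPACE-hard to beat when selling many products

Claude

*Autonomous unpublished manuscript*

**Abstract**

Model predictive control (MPC) replaces random prices by their expectation, and is used because stochastic dynamic programming is expensive. We ask whether an efficient method can always recover part of the profit that this gives up. We study the sale of many divisible products at independent, identically distributed price vectors, with a joint storage cost that is convex, nondecreasing and piecewise linear. If purchasing is allowed, MPC is optimal. If it is not, we prove that it is PSPACE-hard to distinguish instances where MPC is exactly optimal from instances where it loses at least one unit of profit. This holds with only four price vectors and polynomially bounded integer data. Unless the polynomial hierarchy collapses, policies of polynomial size, however they are trained, cannot recover even an inverse-polynomial part of that unit on all such instances. Two algorithms mark the limits of the result. Three price vectors can be handled to any accuracy in polynomial time. With any finite number, an error equal to a fixed fraction of the largest possible revenue is attainable in randomised quasi-polynomial time. The proof also shows that multistage stochastic linear programming, with one fair coin per stage and the number of stages part of the input, is PSPACE-hard to approximate to constant accuracy.

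## 1 Introduction

A planner who uses Stochastic Dynamic Programming (SDP) solves a recursion such as

$$V(x,p)=\max_{u\in U(x)}\{F(u,x,p)+\mathbb E[V(T(u,x),q)]\},\tag{1}$$

where $x$ is a state, $p$ is the current price and $q$ is the next one. Model Predictive Control (MPC) solves the deterministic problem obtained by replacing $q$ with $\mathbb E[q]$. In certainty equivalent problems nothing is lost by doing so (Theil, 1957; Ziemba, 1971).

Keehan, Philpott, and Anderson (n.d., 2025) compare the two methods on a one-product model of dairy sales. They interpret MPC as a distributionally robust form of SDP, show that it can do better out-of-sample when data are scarce, and propose looking for policies between the two. The application behind their model has many products, and they report that computing cost limited the number of samples that SDP could use. This raises a question that remains even when the price distribution is known. When MPC is not optimal, can some affordable policy always do better?

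Existing complexity results do not answer this. The exponential estimates for scenario trees (Shapiro and Nemirovski, 2005) concern a particular method, as do the dimension-dependent bounds for dual dynamic programming (Lan, 2022; Leclère, 2026). Two-stage linear problems with fixed recourse are #P-hard at exponentially fine accuracy (Dyer and Stougie, 2006; Hanasusanto, Kuhn, and Wiesemann, 2016), but sampling solves well-scaled ones to moderate accuracy. PSPACE-hardness is known for problems with discrete decisions (Papadimitriou, 1985; Condon et al., 1997), and for multistage programs whose distributions depend on earlier decisions (Dyer and Stougie, 2006). The latter work leaves open the standard linear case, where the noise does not depend on the decisions. We know of no earlier resolution of that case.

### 1.1 The idealised model

We use the model of Keehan, Philpott, and Anderson with $n$ products, written as a maximisation:

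$$V(x,p)=\max_{0\le y\le x}\{p\cdot(x-y)-C(y)+\mathbb E[V(y,q)]\}.\tag{2}$$

Here $x\in\mathbb R^n_+$ is the stock and $y$ is the part that is kept. Prices are drawn independently and uniformly from a list of $N$ nonnegative vectors, which may contain repeats and has mean $\mu$. The storage cost $C$ is nondecreasing with $C(0)=0$. Their cost is strictly convex. Ours is convex and piecewise linear, given as an affine function plus a sum of positive parts of affine functions.

All data are integers. The size $|I|$ of an instance is its length with these integers written in *unary*, so hardness cannot come from large numbers or tiny probabilities.

A policy chooses $x=y_0\ge y_1\ge\cdots\ge0$, where $y_t$ may depend on $p_1,\dots,p_t$ and on private randomisation. Its expected profit is

$$\mathbb E\sum_{t\ge1}\big[p_t\cdot(y_{t-1}-y_t)-C(y_t)\big],$$

and $V_{\rm SDP}$ is the supremum over policies. If $\bar p_j$ is the highest listed price of product $j$, revenue is at most $B=\sum_j\bar p_jx_j$.

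When all future prices are forecast to be $\mu$, stock $y$ is worth $\mu\cdot y$ in the next period. MPC therefore keeps a feasible $y$ that maximises

$$g(y,p)=(\mu-p)\cdot y-C(y).\tag{3}$$

We write $V_{\rm MPC}$ for its expected profit. Ties will not arise in our hard instances.

The paper proceeds in three steps. Firstly, we describe a PSPACE-hard game that remains hard when its moves may be fractional. Secondly, we recall why MPC is optimal when purchasing is allowed. Lastly, we prove that MPC is PSPACE-hard to beat when purchasing is disallowed (Theorem 1). We also give algorithms showing that, under standard complexity assumptions, four price vectors cannot be reduced to three (Theorem 2) and the gap cannot be enlarged to a fixed fraction of $B$ (Theorem 3).

## 2 Supporting theory

PSPACE is the class of problems solvable with polynomial memory. Deciding the truth of a quantified Boolean formula, in conjunctive normal form with at most three literals per clause, is PSPACE-complete (Stockmeyer and Meyer, 1973). MA is the class of problems with polynomial-length certificates that can be checked in randomised polynomial time (Babai, 1985). If PSPACE = MA, the polynomial hierarchy collapses.

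The obstacle to proving hardness for a convex problem is that the planner can split a discrete choice into fractions. We use a game in which splitting does not help.

A *path game* is a directed multigraph with nodes in layers $0,\dots,L$ and a single node in layer $0$. Arcs of layer $\ell$ lead from node layer $\ell-1$ to node layer $\ell$. There are independent fair coins $\xi_1,\dots,\xi_L\in\{\pm1\}$. An arc $e$ of layer $\ell$ carries a set $R(e)$ of pairs $(k,\sigma)$ with distinct indices $k\le\ell$. It is *open* if $\xi_k=\sigma$ for all these pairs, and *closed* otherwise.

At step $\ell$ the player sees $\xi_\ell$ and then follows an open arc of layer $\ell$, losing if there is none. The *value* $\omega$ is the largest probability of reaching layer $L$.

The next lemma is the interactive proof of Shamir (1992), in the form given by Shen (1992), arranged so that the player has only polynomially many positions.

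**Lemma 1.** *Fix $\varepsilon\in(0,1)$. A quantified Boolean formula can be converted in polynomial time to a path game with $\omega=1$ if the formula is true and $\omega\le\varepsilon$ if it is false.*

*Proof.* We may assume that each variable occurs at most three times. To arrange this, replace its occurrences by new innermost existential variables, and join these and the original variable in a cycle of implications.

Let the quantifiers now be $Q_1z_1\cdots Q_mz_m$, and put $J=m(m+1)$. Let $\mathbb F$ be the field with $2^b$ elements, where $b$ is least such that $2^b\ge3J/\varepsilon$. Represent a literal $\lambda$ by $z_j$ or $1-z_j$, and a clause by $1-\prod_\lambda(1-\lambda)$. Let $f_J$ be the product of the clause polynomials. Writing $f^0,f^1$ for $f$ with $z_j$ set to $0,1$, define

$$\forall_jf=f^0f^1,\qquad \exists_jf=1-(1-f^0)(1-f^1),\qquad \mathrm{lin}_jf=(1-z_j)f^0+z_jf^1.$$

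Let $O_1,\dots,O_J$ list the quantifiers in order, each followed by $\mathrm{lin}_1,\dots,\mathrm{lin}_m$, and set $f_{r-1}=O_rf_r$. Linearisation preserves values at Boolean points, and quantifiers are applied only to multilinear polynomials. Hence every $f_r$ has degree at most three in each variable, and $f_0$ is the constant truth value of the formula.

Start with the point $\alpha=0\in\mathbb F^m$ and the claim $c=1$. In round $r$, let $z_j$ be the variable of $O_r$. The player names a polynomial $\theta(z_j)$ of degree at most three with $(O_r\theta)(\alpha_j)=c$. Then $\alpha_j$ is redrawn uniformly and the claim becomes $\theta(\alpha_j)$. The player wins if $c=f_J(\alpha)$ after round $J$.

Let $\theta^*$ be $f_r$ with all variables but $z_j$ fixed at $\alpha$. If $c=f_{r-1}(\alpha)$, then $\theta^*$ is legal and makes the next claim correct. Otherwise $\theta^*$ is illegal, and any legal polynomial agrees with it at no more than three points. So the player wins surely for a true formula, and with probability at most $3J/|\mathbb F|\le\varepsilon$ for a false one.

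It remains to draw the graph. At each step, every coordinate of $\alpha$ is either still zero or is spelled by a fixed block of $b$ earlier coins.

- A round begins with a layer from nodes $c$ to nodes $\theta$. It has one arc for each possible value of $\alpha_j$ that makes $\theta$ legal, and the arc requires the coins to spell that value.
- The next $b-1$ layers copy $\theta$. One further layer has, for each $\zeta\in\mathbb F$, an arc from $\theta$ to $\theta(\zeta)$ that requires the coins of these $b$ layers to spell $\zeta$.
- After round $J$, nodes record $c$ and a partial product. One layer per clause multiplies in that clause's value, using one arc for each assignment of field elements to its variables, with the corresponding requirement on the coins. The final layer has arcs only from nodes where the product equals $c$.

The graph has polynomial size because $|\mathbb F|$ does. □

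Add an entry arc $e_0$, of layer $0$, leading into the starting node. For nonnegative arc weights $f$, let $\mathrm{in}_v(f)$ and $\mathrm{out}_v(f)$ be the totals entering and leaving $v$, and let $\mathrm{last}(f)$ be the total on layer $L$. The failure of $f$ to be a flow on open arcs is measured by

$$D(f)=\sum_v(\mathrm{out}_v(f)-\mathrm{in}_v(f))_++\sum_{e\text{ closed}}f_e.$$

**Lemma 2.** *Let $(\mathcal G_\ell)$ be a filtration such that $\xi_\ell$ is $\mathcal G_\ell$-measurable and independent of $\mathcal G_{\ell-1}$. Suppose the weights $f_e\in[0,1]$ of layer $\ell$ are $\mathcal G_\ell$-measurable. Then*

$$\mathbb E[\mathrm{last}(f)]\le\omega\,\mathbb E[f_{e_0}]+\mathbb E[D(f)].$$

*Proof.* For a node $v$ in layer $\ell$, let $\chi(v)\in[0,1]$ be the best probability of winning from $v$ given $\xi_1,\dots,\xi_\ell$. Put $Z_\ell=\sum_{v\text{ in layer }\ell}\mathrm{in}_v(f)\chi(v)$.

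For $v$ in layer $\ell-1$, let $\chi'(v)$ be the largest $\chi$ at the head of an open arc from $v$, or zero if there is none. Then $\mathbb E[\chi'(v)\mid\mathcal G_{\ell-1}]=\chi(v)$, and

$$Z_\ell\le\sum_{v\text{ in layer }\ell-1}\Big[\mathrm{in}_v(f)\chi'(v)+(\mathrm{out}_v(f)-\mathrm{in}_v(f))_+\Big]+\sum_{e\text{ closed, in layer }\ell}f_e.$$

Take expectations and sum over $\ell$, using $Z_0=\omega f_{e_0}$ and $Z_L=\mathrm{last}(f)$. □

**Corollary 1.** *Consider multistage stochastic linear programs, with the number of stages part of the input, that have data in $\{0,\pm1\}$, relatively complete recourse, total payoff in $[0,1]$, and one independent fair coin per stage in the right-hand side. For every fixed $\varepsilon\in(0,1)$ it is PSPACE-hard to distinguish optimal value $1$ from optimal value at most $\varepsilon$.*

*Proof.* Let the state carry the indicators of the coins seen so far and the flows of the latest layer. Fix $f_{e_0}=1$, impose $\mathrm{out}_v\le\mathrm{in}_v$, and bound each $f_e\ge0$ by the indicator of each pair in $R(e)$. Maximise $\mathbb E[\mathrm{last}(f)]$. Zero flow is always a feasible continuation. Every strategy gives a feasible flow, so Lemma 2 shows that the optimal value is $\omega$. Now apply Lemma 1. □

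## 3 Purchasing allowed

Suppose that all stock is sold at a stopping time $\tau$ with finite mean. Summation by parts gives revenue $p_1\cdot x+\sum_{t<\tau}(p_{t+1}-p_t)\cdot y_t$. Since $p_{t+1}$ is independent of the past, the expected profit is

$$\mu\cdot x+\mathbb E\sum_{t<\tau}g(y_t,p_t).\tag{4}$$

**Proposition 1.** *Suppose that each $y_t$ may be any point of the box $[0,x]$, and that trading ends with a complete sale at a given stopping time of the prices with finite mean. Then MPC is optimal.*

*Proof.* The feasible set does not depend on earlier decisions, and MPC maximises every term of (4). □

This is the decoupling argument in Theorem 1 of Keehan, Philpott, and Anderson (n.d.), which they trace to Ziemba (1971). It shows that many products and a joint storage cost cause no difficulty on their own. The hardness below arises once we add the constraint $y_t\le y_{t-1}$.

## 4 Purchasing disallowed

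We return to (2). Call a policy *prompt* if it sells all of each product the first time that product's highest price appears. Making a policy prompt cannot lower its revenue or raise its storage costs. Forcing a prompt policy to sell out in period $T$ or later loses at most

$$B(1-1/N)^T,\tag{5}$$

since a product survives $T$ periods only if its highest price has not appeared.

**Theorem 1.** *From a quantified Boolean formula one can construct in polynomial time a number $V_0$ and an instance of (2), with unary integer data, one unit of each product and four distinct price vectors, such that:*

1. *every decision made by MPC is unique, and $V_{\rm MPC}=V_0$;*
2. *if the formula is true, then $V_{\rm SDP}\ge V_0+1$;*
3. *if the formula is false, then $V_{\rm SDP}=V_0$.*

*In particular, deciding whether MPC is optimal is PSPACE-hard.*

The program in Corollary 1 uses constraints to record the coins and to make the player move on time. Recursion (2) has no clock, and its prices cannot force any decision. We arrange the products so that the seller profits from selling one unit each time the price changes type. The stock then records both the time and the coins. For a fee of $1$ the seller may also play a path game for a prize of $4$, and MPC always declines.

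*Proof.* Take the game of Lemma 1 with $\varepsilon=1/4$, together with its entry arc.

**The instance.** There are $K=2L+1$ *levels* of products.

- Level $2\ell+1$, for $0\le\ell\le L$, has one product for each arc of layer $\ell$ and one *pass* product.
- Level $2\ell$, for $1\le\ell\le L$, has two *coin* products $(\ell,+1)$ and $(\ell,-1)$.

Let $n\ge3L+2$ be the number of products, and put $x=\mathbf 1$. We describe the state by cumulative sales $s=\mathbf 1-y$. Write $|s|$ for the sum of its entries, $S_k$ for its total on level $k$, and $S_0=1$. Define the convex penalty

$$P(s)=\sum_{k=1}^K(S_k-S_{k-1})_++\sum_v(\mathrm{out}_v(s)-\mathrm{in}_v(s))_++\sum_e\sum_{c\in R(e)}(s_e-s_c)_+$$

and the constants

$$N=4K+1,\quad \delta=1/N,\quad\beta=1-\delta,\quad\gamma=40n,\quad\Delta=N\gamma,$$

$$H_k=(K+1-k)\Delta,\quad A=(K+1)\Delta,\quad\Lambda=2K^2\Delta.$$

Three price vectors are indexed by a *signal* $i\in\{0,+1,-1\}$. Odd levels are *due* when $i=0$, and even levels are due when $i\ne0$. A coin product $(\ell,\sigma)$ is *mismatched* when $i=-\sigma$. Let $\rho_j$ equal $-1$ for $e_0$, $4$ for arcs of layer $L$, and $0$ otherwise. At signal $i$, product $j$ of level $k$ has price $A+a_j(i)$, where

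$$a_j(i)=\pm H_k-\gamma\,\mathbb 1\{j\text{ is mismatched}\}+\rho_j,$$

with the plus sign exactly when level $k$ is due. These prices lie in $[0,2A]$. The fourth vector, the *boom*, gives every product the price $A+Nn\Lambda>2A$. The list contains $2K$ copies of the vector for signal $0$, $K$ copies for each of $\pm1$, and one boom.

The storage cost is

$$C(y)=(n\Lambda+\beta\Delta/2)\,|y|+\Lambda\big(P(\mathbf 1-y)-P(\mathbf 1)\big).$$

It is convex and vanishes at zero. Each $s_j$ has coefficient $+1$ in at most $L+2\le n$ terms of $P$, so $C$ is nondecreasing. Since $\beta\Delta/2=2K\gamma$, all data are polynomially bounded integers.

Let $\tau$ be the time of the first boom. We need only consider policies that sell out at $\tau$. MPC does so, because (3) is then negative for every $y\neq0$. Generate the earlier prices from signals $i_1,i_2,\dots$, independent of each other and of $\tau$, with probabilities $\frac12,\frac14,\frac14$ on $0,+1,-1$.

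Put $t_0=0$, and let $t_k$ be the first time after $t_{k-1}$ at which level $k$ is due. Then $\mathbb E[t_K]=2K$, and the signs $\xi_\ell=i_{t_{2\ell}}$ are independent fair coins. Call a policy *punctual* if, before $\tau$, it sells one unit of a level-$k$ product at each $t_k$, sells nothing else, never sells a mismatched product, and keeps $P=0$.

**A formula for the profit.** Let $s^t$ be cumulative sales after period $t$. Let $u^t=s^t-s^{t-1}$, with level totals $U^t_k$ and mismatched total $m^t$. Sums over $t<\tau$ start at $t=1$.

Every unit earns the base price $A$. The boom adds expected revenue

$$Nn\Lambda\,\mathbb E|y_{\tau-1}|=n\Lambda\Big(n+\mathbb E\sum_{t<\tau}|y_t|\Big),$$

which cancels the term $n\Lambda|y_t|$ in the storage costs. As $\mathbb E[\tau-1]=4K$, the expected profit is

$$An+n^2\Lambda+4K\big(\Lambda P(\mathbf 1)-\tfrac12\beta\Delta n\big)+\mathbb E\sum_{t<\tau}\Big[a(i_t)\cdot u^t+\tfrac12\beta\Delta|s^t|-\Lambda P(s^t)\Big].\tag{6}$$

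Since $s^0=0$ and each period avoids the boom with probability $\beta$, we have $\mathbb E\sum_{t<\tau}\beta|s^t|=\mathbb E\sum_{t<\tau}|s^{t-1}|$. Define

$$G_t=\sum_{k\text{ due at }t}H_k(S^{t-1}_{k-1}-S^{t-1}_k).$$

Each level is due with probability $\frac12$, and $H_k-H_{k+1}=\Delta$ with $H_{K+1}=0$. Given the past and $t<\tau$, the mean of $G_t$ is therefore $\frac12(H_1-\Delta|s^{t-1}|)$. So we may replace $\frac12\beta\Delta|s^t|$ in (6) by $\frac12H_1-G_t$. Because due and non-due levels alternate,

$$a(i_t)\cdot u^t-G_t=\rho\cdot u^t-\sum_{k\text{ due}}H_k(S^t_{k-1}-S^t_k)-\Delta\sum_{k\text{ not due}}U_k^t-\gamma m^t.$$

Set $V_0=An+n^2\Lambda+4K\big(\Lambda P(\mathbf 1)-\frac12\beta\Delta n+\frac12H_1\big)$, and define the total error

$$\mathcal E=\sum_{t<\tau}\Big[\sum_{k\text{ due}}(S^t_{k-1}-S^t_k)_++\sum_{k\text{ not due}}U^t_k+m^t+P(s^t)\Big].$$

We have $H_k\ge\Delta\ge\gamma$ and $\Lambda\ge H_1+\gamma$, and the negative parts of $S^t_{k-1}-S^t_k$ are terms of $P(s^t)$. Hence

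$$\text{expected profit}\le V_0+\mathbb E[\rho\cdot s^{\tau-1}]-\gamma\,\mathbb E[\mathcal E].\tag{7}$$

A punctual policy has $\mathcal E=0$ and attains equality in (7).

**The behaviour of MPC.** We show by induction over periods that MPC is punctual and sells no arc product before $\tau$. Suppose that one unit has been sold on each level below $k$, that nothing else has been sold, and that no arc product has been sold. Here $1\le k\le K+1$.

Consider a further sale $u$, with level totals $U_j$ and mismatched total $m$, and write $P=P(s+u)$. Substituting the prices and $C$ in (3) shows that this sale raises the MPC objective by

$$\sum_{j=1}^Kb_jU_j-\gamma m+\delta\rho\cdot u-\Lambda P,\qquad b_j=\pm H_j+\tfrac12\beta\Delta+\tfrac14\beta\gamma\,\mathbb 1\{j\text{ even}\},\tag{8}$$

again with the plus sign for due levels. We have $|b_j|\le A$, and $b_j>0$ when $j$ is due. When $j$ is not due, $b_j\le-\frac34\gamma$, and if also $j<K$ then

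$$b_j+b_{j+1}=-\delta\Delta+\tfrac14\beta\gamma\le-\tfrac34\gamma.$$

So every sum of consecutive $b_j$ that starts at a non-due level is at most $-\frac34\gamma\le-30$.

For $j<k$ we have $U_j\le P$. For $k\le j\le K$ put $W_j=\min(1,U_k,\dots,U_j)$, so that $0\le U_j-W_j\le P$. Put $W_j=0$ for $j>K$. Let $k'=k+1$ if $k\le K$ and level $k$ is due, and let $k'=k$ otherwise. Since $W$ is nonincreasing, summation by parts gives

$$\sum_{j=k'}^Kb_jW_j\le-30W_{k'}.$$

If $k=1$, then $\mathrm{last}(u)\le U_K\le W_{k'}+P$. If $k>1$, the node terms of $P$ give $\mathrm{last}(u)\le u_{e_0}+P\le2P$. In both cases (8) is at most

$$\mathbb 1\{k'=k+1\}\,b_kW_k-26W_{k'}-\delta u_{e_0}-\gamma m-(\Lambda-KA-8)P.$$

Here $\Lambda>KA+8$. The bound is therefore at most $b_k$ when $k'=k+1$, and at most $0$ otherwise. These values are attained by selling one unit of the pass or matching coin product of level $k$ in the first case, and nothing in the second.

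Equality requires $P=W_{k'}=u_{e_0}=m=0$, and also $W_k=1$ in the first case. As $P=u_{e_0}=0$ rules out all arc products, the maximiser is unique. This completes the induction. Equality in (7) now gives $V_{\rm MPC}=V_0$.

**True formulas.** Sell $e_0$ at $t_1$, the matching coin product at each $t_{2\ell}$, and the arc chosen by a surely winning strategy at each $t_{2\ell+1}$. This policy is punctual. Since $\Pr(\tau\le t_K)\le\delta\,\mathbb E[t_K]<\frac12$, its expected profit is at least

$$V_0-1+4\Pr(t_K<\tau)\ge V_0+1.$$

**False formulas.** Take any policy that sells out at $\tau$. All sales in the following three estimates are sales made before $\tau$.

(a) *Sales on level $k$ before $t_k$ total at most $\mathcal E$.* Call this total $X_k$, and let $d_k$ be the total sold on level $k$ while it is not due. Then $X_1\le d_1$. For $k\ge2$, level $k$ is not due in periods $t_{k-1},\dots,t_k-1$. With $t'=\min(t_{k-1},\tau)-1$, this gives

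$$X_k\le S_k^{t'}+d_k\le X_{k-1}+(S_k^{t'}-S_{k-1}^{t'})_++d_k.$$

The added terms for different $k$ are distinct parts of $\mathcal E$, which proves the claim.

(b) *If $t_k<\tau$, sales on level $k$ after $t_k$ total at most $2\mathcal E$.* Level $k$ is due at $t_k$, and

$$S^{t_k}_k\ge S_{k-1}^{t_{k-1}}-(S_{k-1}^{t_k}-S_k^{t_k})_+.$$

Iterating gives $S_k^{t_k}\ge1-\mathcal E$. On the other hand, $S_k^t\le1+P(s^t)\le1+\mathcal E$ for all $t<\tau$.

(c) *If $t_{2\ell}<\tau$, sales of the wrong coin product $(\ell,-\xi_\ell)$ total at most $4\mathcal E$.* This follows from (a) and (b), since that product is mismatched at $t_{2\ell}$.

For an arc $e$ of layer $\ell$, put $f_e=s_e^{t_{2\ell+1}}$ if $t_{2\ell+1}<\tau$, and $f_e=0$ otherwise. Let $\mathcal G_\ell$ be generated by $\tau$, the policy's private randomisation and the signals up to $t_{2\ell+1}$. The coin $\xi_\ell$ is the first nonzero signal after $t_{2\ell-1}$, so it is independent of $\mathcal G_{\ell-1}$. Thus Lemma 2 applies.

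In each layer, the node terms of $D(f)$ total at most $3\mathcal E$. Of this, $\mathcal E$ comes from $P$, and $2\mathcal E$ comes from late sales in the preceding layer by (b). A closed arc requires a wrong coin product, so (c) and the last sum in $P$ bound its weight by $5\mathcal E$. Hence $D(f)\le8n\mathcal E$.

Finally, (a) and (b) give $\mathrm{last}(s^{\tau-1})\le\mathrm{last}(f)+2\mathcal E$, and clearly $s^{\tau-1}_{e_0}\ge f_{e_0}$. Since $\omega\le\frac14$, Lemma 2 yields

$$\mathbb E[\rho\cdot s^{\tau-1}]\le(4\omega-1)\,\mathbb E[f_{e_0}]+(32n+8)\,\mathbb E[\mathcal E]\le\gamma\,\mathbb E[\mathcal E].$$

By (7), no policy earns more than $V_0$. □

Anand et al. (2024) characterise the optimality of MPC in terms of the optimal value function. Theorem 1 shows that no such characterisation can be tested from the data of (2) in polynomial time unless P = PSPACE.

### 4.1 Policies between model predictive control and dynamic programming

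A planner may not need the optimal value, and may be willing to train a policy offline for a very long time. Define a *circuit policy* to be a Boolean circuit that, in each period, reads the price, its own memory and fresh random bits. It outputs new memory and a sale, which is truncated to the available stock. Any rule that uses polynomial memory and polynomial time per period is a circuit policy of polynomial size. This includes rules based on polynomially many cuts, on limited lookahead, or on a tractable robust model.

**Corollary 2.** *Suppose that PSPACE $\ne$ MA, and let $r$ be a positive polynomial. Infinitely many instances from Theorem 1 have $V_{\rm SDP}\ge V_{\rm MPC}+1$, while every circuit policy of size at most $r(|I|)$ has expected profit below $V_{\rm MPC}+1/r(|I|)$.*

*Proof.* Otherwise, all but finitely many instances from true formulas have a circuit of that size earning at least $V_0+1/r(|I|)$. Use the circuit as a certificate. The verifier makes it sell out at $\tau$, which cannot lower its profit, and simulates it.

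The absolute profit of a run is at most $\tau$ times a polynomial in $|I|$, and $\mathbb E[\tau^2]\le2N^2$. By Chebyshev's inequality, polynomially many runs estimate the mean to within $1/(3r(|I|))$ with probability at least $0.9$. By Markov's inequality they finish within a polynomial time limit with probability at least $0.9$.

Accept if the runs finish and the estimate exceeds $V_0+1/(2r(|I|))$. For a false formula no policy earns more than $V_0$. This places a PSPACE-complete problem in MA. □

These policies may depend on the true distribution. The corollary therefore also covers policies of this size that are fitted to samples and judged out-of-sample.

### 4.2 Three price vectors

**Theorem 2.** *If the list contains at most three distinct price vectors, a policy with expected profit at least $V_{\rm SDP}-\varepsilon$ can be found in time polynomial in $|I|$ and $\log(1/\varepsilon)$.*

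*Proof.* With one vector it is optimal to sell at once. Otherwise divide time into maximal runs of equal prices, and let $\pi(p)$ be the probability of $p$. Take a prompt policy and condition on the sequence $q_1,q_2,\dots$ of run prices.

Each period of run $r$ is its last with probability $1-\pi(q_r)$, independently of the past. If $Y_r$ is the stock kept in that last period, the conditional contribution of the run to (4) is

$$\frac{\mathbb E[g(Y_r,q_r)]}{1-\pi(q_r)}\le\frac{g(\mathbb E[Y_r],q_r)}{1-\pi(q_r)},$$

by concavity. The conditional mean $\mathbb E[Y_r]$ depends only on $q_1,\dots,q_r$ and is nonincreasing in $r$. Holding it throughout run $r$ is therefore a feasible prompt policy that is no worse.

A prompt policy has no stock once every listed vector has appeared. At most six sequences of run prices of each length use no more than two vectors. By (5), we may sell out after $T=O(N\log(2+B/\varepsilon))$ runs at a loss of at most $\varepsilon$. Maximising (4) is then a linear program in at most $6T$ stock vectors, with auxiliary variables for the positive parts in $C$. □

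### 4.3 Approximation to a fixed fraction of revenue

The gap in Theorem 1 is an inverse-polynomial fraction of $B$. We now show that a fixed fraction is much easier to resolve. The proof combines exponential smoothing (Nesterov, 2005), the conditional gradient method (Jaggi, 2013), and the optimal stopping expansion of Chen and Goldberg (2018). Evaluating iterates only at the histories where they are needed also appears in Zhang and Jaillet (2025).

**Theorem 3.** *For any instance of (2) and $\varepsilon\in(0,\frac12)$, a randomised algorithm produces, with probability at least $0.9$, a policy with expected profit at least $V_{\rm SDP}-\varepsilon B$. Producing the policy and computing each decision take time*

$$(|I|/\varepsilon)^{O(\varepsilon^{-3}\log(N/\varepsilon))}$$

*and space polynomial in $|I|/\varepsilon$.*

*Proof.* It suffices to lose $O(\varepsilon)B$. Discard products with $\bar p_jx_j=0$ and rescale so that $x=\mathbf 1$. By (5) we may require $y_T=0$, where $T=\lceil N\log(1/\varepsilon)\rceil$.

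**A smooth relaxation.** Let $\eta=\varepsilon^{-1}\log(T+1)$ and $\psi(d)=\eta^{-1}\log(1+\sum_{t=1}^Te^{\eta d_t})$. For a policy $y$ and an adapted process $z_t\in[0,1]^n$, define

$$\Phi(y,z)=\mathbb E\Big[\sum_tp_t\cdot(y_{t-1}-y_t)-\sum_tC(z_t)-\sum_j\bar p_j\,\psi(y_{\cdot j}-z_{\cdot j})\Big].$$

Since $\psi(0)=\varepsilon$, taking $z=y$ shows that $\max\Phi\ge V_{\rm SDP}-2\varepsilon B$.

Conversely, working coordinatewise, put $M_0=0$, $M_t=\max_{1\le r\le t}(y_r-z_r)_+$ and $\hat y_t=(y_t-M_t)_+$. This is a policy with $\hat y_t\le z_t$. Its sale in period $t$ exceeds that of $y$ by at most $M_t-M_{t-1}$. Both policies sell one unit of product $j$ in total, so the shortfalls in its sales sum to at most $M_{Tj}\le\psi(y_{\cdot j}-z_{\cdot j})$. Thus $\hat y$ earns at least $\Phi(y,z)$.

**Iteration.** Start from $y_t=z_t=0$ for $t\ge1$. At each iterate, linearise the $\psi$ terms and maximise the resulting objective to within $O(\varepsilon)B$. Then move a fraction $\theta$ towards that solution.

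The second derivative of $\psi$ in a direction $d$ is at most $\eta\|d\|_\infty^2$, and here $\|d\|_\infty\le2$. By concavity, the optimality gap changes from $\Gamma$ to at most

$$(1-\theta)\Gamma+\theta\,O(\varepsilon)B+2\eta\theta^2B.$$

Use $\theta=2/(r+2)$ at iteration $r=0,1,\dots$. By induction the gap after $r\ge1$ iterations is at most $8\eta B/(r+2)+O(\varepsilon)B$. So $\lceil\eta/\varepsilon\rceil$ iterations suffice.

**Conditional expectations.** For a $[0,1]$-valued function $f$ of the price path, draw $\nu$ fresh paths and keep them fixed. Let $\hat E_tf$ be the average of $f$ over the paths that follow the observed prices through period $t$ and a sampled path afterwards. This is adapted, and $\hat E_Tf=f$.

Put $\kappa=\varepsilon^2/T$. Apply Hoeffding's inequality and a union bound over the at most $TN^T$ histories. With $\nu$ polynomial in $|I|/\varepsilon$, and with probability at least $0.9$, all of the polynomially many functions estimated below have error at most $\kappa$ at every history.

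**The linearised problem.** Let $\lambda_{tj}\ge0$ be the partial derivatives of $\psi$ at the current iterate, so that $\sum_t\lambda_{tj}\le1$. Round them down to a common grid of width at most $\kappa/T$. Choose $z_t\in[0,1]^n$ to maximise $\sum_j\bar p_j(\hat E_t\lambda_{tj})z_{tj}-C(z_t)$, which is a linear program. These approximations cost $O(\varepsilon)B$.

The problem in $y$ separates by product. Each nonincreasing adapted process from $1$ to $0$ is a mixture of processes $\mathbb 1\{t<\sigma\}$ for stopping times $\sigma$. For product $j$ it therefore suffices to minimise $\mathbb E[c_\sigma]$ to within $O(\varepsilon)$, where

$$c_t=\tfrac12\Big(1-p_{tj}/\bar p_j+\sum_{r<t}\lambda_{rj}\Big)\in[0,1].$$

Following Chen and Goldberg, set

$$Z^1_t=\hat E_tc_t,\qquad f_k=\min_tZ^k_t,\qquad Z_t^{k+1}=Z_t^k-\hat E_tf_k.$$

Since $Z^k$ is adapted, $0\le Z^{k+1}\le Z^k$. At $t=T$ this gives $f_1+\dots+f_k\le1$, so $f_k\le1/k$ on every path. Take $k=\lceil1/\varepsilon\rceil$ and stop when first $Z_t^k\le1/k$.

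The process $Z^1-Z^k$ is within $k\kappa$ of a martingale, whose stopped mean is the same for all stopping times. Also $|\mathbb E[Z^1_\sigma]-\mathbb E[c_\sigma]|\le\kappa$ for every stopping time $\sigma$. The chosen rule is thus within $1/k+2(k+1)\kappa=O(\varepsilon)$ of optimal.

**Cost.** There are $O(\eta/\varepsilon^2)=O(\varepsilon^{-3}\log(N/\varepsilon))$ successive rounds of estimation. Evaluating all quantities of one round on one path requires those of the preceding round on at most $\nu T+1$ paths. All numbers have polynomial length. Depth-first evaluation gives the stated time and space. □

**Corollary 3.** *For unary integer data, computing $V_{\rm SDP}$ to within $1/3$ is PSPACE-hard and can be done in polynomial space.*

*Proof.* Hardness follows from Theorem 1. For the upper bound assume $B\ge1$, and use Theorem 3 with $\varepsilon=1/(4B)$. Enumerate its random samples, which have polynomial total length. Evaluate each resulting policy to within $1/12$ by summing over price paths, and return the best value. □

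By simulating the policy of Theorem 3, one can also estimate $V_{\rm SDP}$ to within any fixed fraction of $B$ in randomised quasi-polynomial time. The gap in Theorem 1 therefore cannot be enlarged to such a fraction unless every problem in PSPACE has a randomised quasi-polynomial algorithm.

## 5 Conclusion

In the many-product inventory model, MPC is optimal when stock can be bought back. When it cannot, deciding whether MPC can be improved is PSPACE-hard, although the problem is convex and the prices are independent over time with four possible values. Unless PSPACE = MA, no family of tractable policies between MPC and SDP can be relied on to close a fixed part of the gap between them.

These are worst-case statements. The hard instances use a piecewise-linear cost that couples the products, and their gap is small relative to revenue, as Theorem 3 indicates it must be. We do not know whether hardness persists for quadratic storage costs, or for costs that depend only on total volume.

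## References

Anand, A. S., A. Bahari Kordabad, M. Zanon, and S. Gros (2024). "Optimality conditions for model predictive control: rethinking predictive model design". arXiv:2412.18268.

Babai, L. (1985). "Trading group theory for randomness". In: *Proceedings of the 17th ACM Symposium on Theory of Computing*, pp. 421–429.

Chen, Y. and D. A. Goldberg (2018). "Beating the curse of dimensionality in options pricing and optimal stopping". arXiv:1807.02227.

Condon, A., J. Feigenbaum, C. Lund, and P. Shor (1997). "Random debaters and the hardness of approximating stochastic functions". In: *SIAM Journal on Computing* 26.2, pp. 369–400.

Dyer, M. and L. Stougie (2006). "Computational complexity of stochastic programming problems". In: *Mathematical Programming* 106, pp. 423–432.

Hanasusanto, G. A., D. Kuhn, and W. Wiesemann (2016). "A comment on 'Computational complexity of stochastic programming problems'". In: *Mathematical Programming* 159, pp. 557–569.

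Jaggi, M. (2013). "Revisiting Frank–Wolfe: projection-free sparse convex optimization". In: *Proceedings of the 30th International Conference on Machine Learning*, pp. 427–435.

Keehan, D. S. T., A. B. Philpott, and E. J. Anderson (n.d.). "Model predictive control and distributionally robust stochastic dynamic programming". Manuscript.

Keehan, D. S. T., A. B. Philpott, and E. J. Anderson (2025). "On the out-of-sample performance of stochastic dynamic programming and model predictive control". arXiv:2506.23097.

Lan, G. (2022). "Complexity of stochastic dual dynamic programming". In: *Mathematical Programming* 191, pp. 717–754.

Leclère, V. (2026). "SDDP has polynomial iteration complexity in the horizon". arXiv:2610.12713.

Nesterov, Y. (2005). "Smooth minimization of non-smooth functions". In: *Mathematical Programming* 103, pp. 127–152.

Papadimitriou, C. H. (1985). "Games against nature". In: *Journal of Computer and System Sciences* 31.2, pp. 288–301.

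Shamir, A. (1992). "IP = PSPACE". In: *Journal of the ACM* 39.4, pp. 869–877.

Shapiro, A. and A. Nemirovski (2005). "On complexity of stochastic programming problems". In: *Continuous Optimization*. Springer, pp. 111–146.

Shen, A. (1992). "IP = PSPACE: simplified proof". In: *Journal of the ACM* 39.4, pp. 878–880.

Stockmeyer, L. J. and A. R. Meyer (1973). "Word problems requiring exponential time". In: *Proceedings of the 5th ACM Symposium on Theory of Computing*, pp. 1–9.

Theil, H. (1957). "A note on certainty equivalence in dynamic planning". In: *Econometrica* 25.2, pp. 346–349.

Zhang, J. and P. Jaillet (2025). "Efficient online mirror descent stochastic approximation for multi-stage stochastic programming". Preprint.

Ziemba, W. T. (1971). "Transforming stochastic dynamic programming problems into nonlinear programs". In: *Management Science* 17.7, pp. 450–462.
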